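# Randomized Fixed-Parameter Algorithms for 4-SAT with Few Critical Clauses and for Almost Half-Satisfiable Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clause is critical for an assignment if exactly one of its literals is true. If a 3-CNF formula has a solution with $c$ critical clauses, then random deletion of literals followed by 2-SAT finds a solution with probability at least $(2/3)^c$. For 5-CNF formulas, finding a solution is NP-hard even when $c=0$. We settle the remaining width. If a 4-CNF formula of length $N$ has a solution with $c$ critical clauses, a randomized algorithm finds a solution in expected time $(c+2)^{O(c)}\mathrm{poly}(N)$.

This follows from a theorem for clauses of any width. Suppose that under some solution the false literals outnumber the true ones in only $c$ clauses, and by $D$ in total. Then a solution can be found in expected time $(D+2)^{O(c)}\mathrm{poly}(N)$. The algorithm solves a linear program. Either the dual solution tells it which literals to delete, or the primal solution can be rounded, using Bang's lemma from the plank problem, so that every clause is satisfied.

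## 1 Introduction

The $k$-SAT problem asks for a satisfying assignment, or *solution*, of a formula in conjunctive normal form (CNF) with at most $k$ literals per clause. It is solvable in linear time for $k=2$ [APT79] and is NP-complete for $k\ge3$. Most work on its exact complexity measures time in the number $n$ of variables. This line includes the algorithms PPZ [PPZ99] and PPSZ [PPSZ05], Schöning's random walk [Sch99], and sharper analyses of PPSZ [Sch21, JC26]. In 2026, algorithms running in time $2^{o(n)}$ for every fixed $k$ were announced; see [MIT26] for an account.

A second aim is to find properties of a solution that make a formula easy, however many variables it has. Critical clauses are a natural candidate. PPZ and PPSZ benefit when a solution has many of them. Ghosh and Misra [GM09] observed that, for $k=3$, having few of them also helps. Hertli [Her14] later improved on PPSZ for Unique 3-SAT by treating formulas with one critical clause per variable separately. In this work we determine the widths $k$ for which few critical clauses make $k$-SAT tractable.

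We first fix notation. Truth values are $+1$ (true) and $-1$ (false), and a literal is $x_v$ or $-x_v$. A clause $C$ is a nonempty list $\ell_{C,1},\dots,\ell_{C,k_C}$ of literals. Repetitions are allowed, so literals may carry positive integer weights. The length of a formula is $\sum_C k_C$. We write $N$ for the length of the input, and assume that $N\ge2$ and that every variable occurs in the input. For an assignment $\alpha$ put

$$S_C=\sum_{i=1}^{k_C}\ell_{C,i},\qquad \mathrm{def}_C(\alpha)=\max\{0,-S_C(\alpha)\}.$$

We call $C$ a *minority clause* of $\alpha$ if its *deficit* $\mathrm{def}_C(\alpha)$ is positive, that is, if fewer than half of its literals are true. Let $c(\alpha)$ be the number of minority clauses, and let $D(\alpha)=\sum_C\mathrm{def}_C(\alpha)$. Then $c(\alpha)\le D(\alpha)\le N$. A formula is *half-satisfiable* if $D(\alpha)=0$ for some $\alpha$. For a solution of a 4-CNF formula, every minority clause is critical and has deficit at most 2.

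The algorithm of [GM09] is the following.

> **Algorithm 1: one iteration of DEL$(\phi)$, for a 3-CNF formula $\phi$**
>
> 1. From each clause with three literals, delete a uniformly random literal.
> 2. Solve the resulting 2-CNF formula.

A solution $\alpha$ can be lost only at a critical clause, and there with probability at most $1/3$. So DEL succeeds with probability at least $(2/3)^{c(\alpha)}$.

This argument fails at width four. If we keep two random literals of a clause with two true and two false literals, we lose $\alpha$ with probability $1/6$. The number of such clauses is not bounded in terms of $c(\alpha)$.

The case $c(\alpha)=0$ is understood. Austrin, Guruswami and Håstad [AGH17] showed that half-satisfiable formulas can be solved in polynomial time, by a version of Papadimitriou's random walk [Pap91] or by linear programming. They also proved the following.

**Fact [AGH17].** For each $g\ge1$, given a formula with $2g+1$ literals per clause, it is NP-hard to distinguish the case where some assignment makes at least $g$ literals true in every clause from the case where the formula is unsatisfiable.

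For $g=2$, this says that 5-SAT is hard even when a solution has no critical clause. For width four, one can guess the minority clauses and a true literal in each, and then solve a half-satisfiable formula. This takes time $N^{O(c(\alpha)+1)}$, and we know of no better earlier bound in this parameter.

We remove the parameter from the exponent of $N$, for all widths at once. If a CNF formula has a solution $\alpha$, our algorithm finds some solution in expected time

$$(D(\alpha)+2)^{O(c(\alpha))}\,\mathrm{poly}(N)$$

(Theorem 2). In particular, 4-SAT is fixed-parameter tractable, by a randomized algorithm, in the number of critical clauses of a solution (Theorem 3). The solution found need not itself have few minority clauses. For 3-CNF formulas the bound for DEL is better than ours, and we claim no new worst-case bound in terms of $n$.

The closest general results are the robust algorithms of Brakensiek, Guruswami and Sandeep [BGS25] and of Brakensiek et al. [BCG+26]. For fixed width, if all but an $\epsilon$ fraction of the clauses can be half-satisfied, the latter satisfies all but an $O(\sqrt\epsilon)$ fraction. With $m$ clauses this leaves up to $O(\sqrt{cm})$ of them false, whereas we must satisfy all of them. Fixed-parameter algorithms are known for Almost 2-SAT [RO09] and other Boolean minimization problems [KKPW22]. They would apply here only if exact majority constraints were tractable, and these are NP-hard from width four on.

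Our algorithm uses a relaxation in the style of Sherali and Adams [SA90], which estimates how likely each clause is to be a minority clause. There are two cases.

- Some pairs of literals are rarely both false, compared with these estimates. Then the dual solution gives a distribution for a deletion step like that of DEL, which removes a minority clause with good probability.
- Otherwise, the literals of each endangered clause vary in three independent directions. We add Gaussian noise, as in [CMM09, BGS25]. Only a fraction $O(\rho^3)$ of the clauses, by weight, stay within distance $\rho$ of being false. We repair all of these at once by the sign-flipping argument of Bang's lemma [Ban51, Bal91]. The repair has length proportional to $\rho^{3/2}$, which is too short to harm the other clauses.

**Organization.** Section 2 describes the algorithm, which combines deletion with rounding. Section 3 analyzes it and states the results. Section 4 discusses their limits.

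## 2 Combined algorithm

The algorithm DEL-LP receives a formula $\phi$ and an integer $D$ with $2\le D\le N$. Call $\alpha$ *good* if it satisfies $\phi$ and $D(\alpha)\le D$. The following parameters stay fixed while $\phi$ is being shortened:

$$A=1+\left\lceil\sqrt{2\ln(32N)}\right\rceil,\qquad \rho=\frac1{20000A^2D^2},\qquad \tau=\frac{\rho^3}{N},$$

$$B=\frac{12A}{\rho},\qquad R=\frac{3B^2D}{\rho^3},\qquad K=2^{11}D^2R.$$

Thus $K=O(D^{13}\log^6N)$ and $1/\tau=\mathrm{poly}(N)$.

**The linear program.** Introduce a formal variable $d_C$ for each clause, standing for its deficit. Consider the vector space spanned by the monomials $\prod_{v\in I}x_v$ with $|I|\le4$ and $d_C\prod_{v\in I}x_v$ with $|I|\le3$. Products are reduced using $x_v^2=1$. A *local function* is a real function of at most three of the variables $x_v$. Let

$$T_{C,i}=\frac{1+\ell_{C,i}}2,\qquad F_{C,i}=\frac{1-\ell_{C,i}}2$$

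be the indicators that a literal is true and that it is false.

Let $\mathcal P$ be the set of linear functionals $\tilde E$ on this space that satisfy the following conditions.

**(P1)** $\tilde E[1]=1$, and $\tilde E[u\psi]\ge0$ whenever $\psi$ is a nonnegative local function and $u$ is one of
$$1,\qquad d_C,\qquad S_C+d_C,\qquad D-\sum_{C'}d_{C'}.$$

**(P2)** For each clause $C$,
$$\sum_i\tilde E[d_CT_{C,i}]\ge\frac{k_C}{2D}\,\tilde E[d_C].$$

It is enough to impose (P1) for indicators $\psi$ of partial assignments. So $\mathcal P$ is a polyhedron of polynomial size. On any three variables, $\tilde E$ is the expectation under a probability distribution.

A *triple* is $t=(C,i,j)$ with $1\le i,j\le k_C$, where $i=j$ is allowed. Define

$$G_t=K\,d_CT_{C,i}-F_{C,i}F_{C,j},\qquad \eta=\min_{\tilde E\in\mathcal P}\ \max_t\ \tilde E[G_t].$$

If $\mathcal P$ is nonempty, this is a feasible linear program with value at least $-1$. In polynomial time we can compute an optimal $\tilde E$ and an optimal dual solution. The latter gives a probability distribution $z$ on triples such that

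$$\sum_t z_t\,\tilde E'[G_t]\ge\eta\qquad\text{for every }\tilde E'\in\mathcal P.\tag{1}$$

> **Algorithm 2: one iteration of DEL-LP$(\phi,D)$**
>
> Repeat the following at most $N+1$ times, and then fail.
>
> 1. If $\mathcal P$ is empty, fail. Otherwise compute $\eta$, $\tilde E$ and $z$.
> 2. If $\eta\le\tau$, compute $\beta=\mathrm{ROUND}(\tilde E)$. Return $\beta$ if it satisfies $\phi$, and fail if it does not.
> 3. Choose $s$ uniformly among the powers of two in $[1,1/\tau]$. Draw $s$ triples independently from $z$.
> 4. For each clause $C$ that occurs in a drawn triple, take the first such triple $(C,i,j)$. Delete all literals of $C$ except those in positions $i$ and $j$.

Deleting literals only strengthens a formula. Hence any assignment returned satisfies the original input.

**The rounding procedure.** Suppose that $\eta\le\tau$. Put $\varepsilon_C=\tilde E[d_C]$, and call $C$ *heavy* if $\varepsilon_C\ge\tau$. Lemma 2 below shows that each heavy clause contains three literals $\Lambda_C=(\lambda_{C,1},\lambda_{C,2},\lambda_{C,3})^{\mathsf T}$ with

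$$M_C:=\tilde E[\Lambda_C\Lambda_C^{\mathsf T}]\succeq R\,\varepsilon_C\,I.\tag{2}$$

We find them by trying all choices. For heavy $C$, define three local functions by

$$(h_{C,1},h_{C,2},h_{C,3})^{\mathsf T}=B\varepsilon_CM_C^{-1}\Lambda_C,\qquad\text{and let}\qquad W=\sum_{C\text{ heavy}}\ \sum_{i=1}^3h_{C,i}^2 .$$

For every clause $C$, heavy or not, let $f_C=\ell_{C,1}$ and define

$$w_C=\tilde E[d_C(1+W)]+\tau,\qquad h_{C,0}=r_Cf_C.$$

Here $r_C$ is an integer power of two with $w_C/(12D)\le r_C^2\le w_C/(3D)$. We call $w_C$ the *weight* of $C$. Let $J$ index all the functions $h_{C,i}$, including those with $i=0$.

For an affine form $u$ in the variables $x_v$ and $d_C$, and for $g\in\mathbb R^J$, put

$$\mu(u)=\tilde E[u(1+W)],\qquad \pi(u)=\big(\tilde E[uh_j]\big)_{j\in J},\qquad y_g(u)=A\mu(u)+\langle g,\pi(u)\rangle.$$

Note that $y_g$ is linear in $u$. The procedure will choose $g$ and output the signs of the numbers $y_g(x_v)$.

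For heavy $C$, let $Y_C(g)=(y_g(\lambda_{C,i}))_{i=1}^3$, and let $P_C$ be the matrix with rows $\pi(\lambda_{C,i})$. The columns of $P_C$ indexed by $(C,1),(C,2),(C,3)$ form the matrix $B\varepsilon_CI$. Therefore

$$Q_C:=P_CP_C^{\mathsf T}\succeq B^2\varepsilon_C^2\,I.\tag{3}$$

Write $|Y|_C=\|Q_C^{-1/2}Y\|$, where $\|\cdot\|$ is the Euclidean norm. Finally, call $C$ *regular* if it is heavy and $\tilde E[d_CW]\le\varepsilon_C$.

> **Algorithm 3: ROUND$(\tilde E)$**
>
> 1. Sample a rational vector $\xi\in\mathbb R^J$ that is, with probability at least $7/8$, within distance $\rho$ of a standard Gaussian vector $\gamma$.
> 2. Call $C$ *live* if it is not regular, or if it is regular and $|Y_C(\xi)|_C\le2\rho$. Put $\theta_C=4Aw_C$.
> 3. For signs $\sigma_C\in\{-1,+1\}$ on the live clauses, let $g(\sigma)$ be $\xi$ with $\sigma_C\theta_C/r_C$ added to coordinate $(C,0)$ for each live $C$. Start with signs such that $\sigma_Cy_\xi(f_C)\ge0$.
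> 4. While some live $C$ has $\sigma_C\,y_{g(\sigma)}(f_C)\le\theta_C/2$, flip $\sigma_C$.
> 5. Return $\beta$, where $\beta_v=+1$ if $y_{g(\sigma)}(x_v)>0$ and $\beta_v=-1$ otherwise.

Step 1 needs only inverse polynomial precision in each coordinate, and $\gamma$ is used only in the analysis. The test in step 2 can be written as $Y^{\mathsf T}Q_C^{-1}Y\le4\rho^2$. All numbers computed are therefore rational, with polynomially many bits.

## 3 Analysis of the combined algorithm

We first show that the deletion step makes progress when $\eta>\tau$. We then show that rounding is well defined and succeeds when $\eta\le\tau$. The theorems follow at the end of the section.

### The deletion step

Let $\alpha$ be good. Evaluation at $x=\alpha$ and $d_C=\mathrm{def}_C(\alpha)$ is a linear functional that satisfies (P1). It also satisfies (P2). Indeed, if a minority clause has $r$ true literals, then $r\ge1$ and

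$$k_C=2r+\mathrm{def}_C(\alpha)\le(2+D)r\le2Dr.$$

So this functional lies in $\mathcal P$.

Suppose that $\eta>\tau$. Call a triple $(C,i,j)$ *useful* if $C$ is a minority clause of $\alpha$ and $\ell_{C,i}$ is true. Call it *harmful* if $\ell_{C,i}$ and $\ell_{C,j}$ are both false. No triple is both. Let $U$ and $H$ be the probabilities of these two sets under $z$. Applying (1) to evaluation at $\alpha$ gives

$$KD\,U-H\ge\eta>\tau.\tag{4}$$

In particular $U>0$, so $c(\alpha)\ge1$.

Let $s$ be the largest power of two not exceeding $\max\{1,1/(4KDU)\}$. Then $sU\ge1/(8KD)$. By (4) we have $s\le1/\tau$ and $U+H\le2KDU$, and hence $(s-1)(U+H)\le1/2$. For this $s$, the probability of drawing exactly one useful triple and no harmful triple is

$$sU(1-U-H)^{s-1}\ge\frac1{16KD}.$$

In that event, every clause treated in step 4 keeps at most two literals, one of which is true under $\alpha$. Its deficit becomes zero. At least one of these clauses was a minority clause, and all other clauses are unchanged. Step 3 chooses this value of $s$ with probability at least $1/(1+\log_2(1/\tau))$. Put

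$$\Gamma=16KD\,\big(1+\log_2(1/\tau)\big)=O(D^{14}\log^7N).$$

We have proved the following.

**Lemma 1.** *Let $\alpha$ be good. Then $\mathcal P$ is nonempty. If $\eta>\tau$, then $c(\alpha)\ge1$, and with probability at least $1/\Gamma$ steps 3 and 4 of Algorithm 2 keep $\alpha$ good and decrease $c(\alpha)$.*

### Three independent literals

Assume from now on that $\eta\le\tau$, and let $\tilde E$ be optimal. We prove (2). Fix a heavy clause $C$ and drop the subscript $C$. Put $p=2R\varepsilon$ and $q_i=\tilde E[d\,T_i]$.

By (P1), $0\le q_i\le\varepsilon$. By (P2), $\sum_iq_i\ge k\varepsilon/(2D)$. So the set

$$\mathcal I=\{i: q_i\ge\varepsilon/(4D)\}$$

has at least $k/(4D)$ elements. Since $\tilde E[G_t]\le\tau\le\varepsilon$ for every triple $t$, we obtain

$$\tilde E[F_iF_j]\ge\frac{K\varepsilon}{4D}-\varepsilon\ge\frac{K\varepsilon}{8D}=128Dp\qquad\text{for all }i\in\mathcal I\text{ and all }j.\tag{5}$$

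For literals $\ell,\ell'$ let $\delta(\ell,\ell')=\tilde E[(1-\ell\ell')/2]$, the probability that they differ. By (P1), $\delta$ obeys the triangle inequality. Say that $\ell$ and $\ell'$ are *far* if both $\delta(\ell,\ell')\ge p$ and $\delta(\ell,-\ell')\ge p$. We claim that $C$ contains three pairwise far literals.

Suppose not. Then a maximal set of pairwise far literals of $C$ has one or two elements. Call these literals and their negations *centres*. Assign each position of $C$ to a centre at distance less than $p$ from its literal. Some centre $a$ receives at least a quarter of $\mathcal I$. Hence the number $n_a$ of positions assigned to $a$ is at least $k/(16D)$. Fix $i\in\mathcal I$ assigned to $a$.

No position $j$ is assigned to $-a$. Otherwise $\tilde E[F_iF_j]\le\delta(\ell_i,-\ell_j)<2p$, contrary to (5).

Any position not assigned to $a$ is therefore assigned to one of two other centres $b$ and $-b$. Name them so that $n_b\ge n_{-b}$. If $n_b>0$, let $j$ be a position assigned to $b$. If there is no such position, let $j=i$. Put $\psi=F_iF_j$ and $\Phi=\tilde E[\psi]$.

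For a position $l$ assigned to $a$, we have the inequality of local functions

$$\psi\ell_l\le-\psi+2\cdot\mathbf 1[\ell_l\ne\ell_i].$$

Since $\delta(\ell_l,\ell_i)<2p$, it gives $\tilde E[\psi\ell_l]\le-\Phi+4p$. The same bound holds for positions assigned to $b$, with $\ell_j$ in place of $\ell_i$. For positions assigned to $-b$ we use $\tilde E[\psi\ell_l]\le\Phi$. Also $\tilde E[\psi d]\le\varepsilon$. Summing these bounds and using (P1),

$$0\le\tilde E[\psi(S+d)]\le-(n_a+n_b-n_{-b})\Phi+4pk+\varepsilon\le-n_a\Phi+4pk+\varepsilon.$$

Thus $\Phi\le16D(4p+\varepsilon)\le80Dp$. This contradicts (5) and proves the claim.

Let $\Lambda$ consist of three pairwise far literals. Up to sign, $\Lambda$ takes one of the four values

$$(1,1,1),\quad(-1,1,1),\quad(1,-1,1),\quad(1,1,-1).$$

The union of any two of these four events says that two particular literals agree, or that they disagree. It therefore has probability at least $p$. So at least three of the four events have probability at least $p/2$.

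The matrices $vv^{\mathsf T}$ of the four vectors sum to $4I$, and each is at most $3I$. Hence any three of them sum to at least $I$. It follows that $\tilde E[\Lambda\Lambda^{\mathsf T}]\succeq(p/2)I=R\varepsilon I$.

**Lemma 2.** *If $\eta\le\tau$, every heavy clause contains three literals satisfying (2).*

### The rounding step

We now show that ROUND satisfies every clause with probability at least $1/2$.

*Weights.* By (P1), $\sum_C\varepsilon_C\le D$. By (2),

$$\tilde E[W]=\sum_{C\text{ heavy}}B^2\varepsilon_C^2\operatorname{tr}M_C^{-1}\le\frac{3B^2D}{R}=\rho^3.$$

Since $W$ is a sum of nonnegative local functions, (P1) gives $\sum_C\tilde E[d_CW]\le D\rho^3$. There are at most $N$ clauses, so

$$\sum_Cw_C\le D+D\rho^3+N\tau\le3D,\qquad\text{and hence}\qquad\sum_Cr_C^2\le1.\tag{6}$$

A regular clause has $w_C\le3\varepsilon_C$. A clause that is not regular has $\varepsilon_C\le\tau+\tilde E[d_CW]$, and so $w_C\le2\tau+2\tilde E[d_CW]$. Therefore

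$$\sum_{C\text{ not regular}}w_C\le2\rho^3+2D\rho^3\le4D\rho^3.\tag{7}$$

Let $u$ be one of the forms $d_C$ and $S_C+d_C$. By (P1), $\tilde E[u(\zeta+h_j)^2]\ge0$ for every real $\zeta$. Hence $\tilde E[uh_j]^2\le\tilde E[u]\,\tilde E[uh_j^2]$. Moreover $\sum_jh_j^2=W+\sum_Cr_C^2$. With (6), this yields

$$\|\pi(u)\|^2\le\tilde E[u]\,\tilde E[u(1+W)]\le\mu(u)^2.\tag{8}$$

*Three events.* Consider the following events.

- **(E1)** $\|\xi-\gamma\|\le\rho$.
- **(E2)** $|\langle\gamma,\pi(u)\rangle|\le(A-1)\mu(u)$ for all the forms $u=d_C$ and $u=S_C+d_C$.
- **(E3)** The regular clauses with $|Y_C(\gamma)|_C\le3\rho$ have total weight at most $96D\rho^3$.

Event (E1) fails with probability at most $1/8$. By (8) and the Gaussian tail bound, (E2) fails with probability at most $2N\cdot2e^{-(A-1)^2/2}\le1/8$.

For (E3), note that $Q_C^{-1/2}Y_C(\gamma)$ is a Gaussian vector in $\mathbb R^3$ with identity covariance. Whatever its mean, its density is at most $(2\pi)^{-3/2}$, where $\pi$ here is the usual constant. A ball of radius $3\rho$ has volume less than $114\rho^3$, so

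$$\Pr\big[\,|Y_C(\gamma)|_C\le3\rho\,\big]\le8\rho^3.$$

By (6), the expected weight in (E3) is at most $24D\rho^3$. By Markov's inequality, (E3) fails with probability at most $1/4$.

So all three events hold with probability at least $1/2$. Assume that they do.

*The repair is short.* The matrix $Q_C^{-1/2}P_C$ has orthonormal rows. Therefore

$$|Y_C(g)-Y_C(g')|_C\le\|g-g'\|\qquad\text{for all }g,g'.\tag{9}$$

By (9) and (E1), every live regular clause is counted in (E3). With (7), the live clauses have total weight at most $100D\rho^3$. For every choice of signs $\sigma$, it follows that

$$\|g(\sigma)-\xi\|^2=\sum_{C\text{ live}}\frac{\theta_C^2}{r_C^2}\le192A^2D\sum_{C\text{ live}}w_C\le19200A^2D^2\rho^3\le\rho^2.\tag{10}$$

*A sufficient condition for a clause to be satisfied.* Let $g=g(\sigma)$. By (10) and (E1), $\|g-\gamma\|\le2\rho\le1$. By (8) and (E2), each of the forms $u=d_C$ and $u=S_C+d_C$ satisfies

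$$0\le y_g(u)\le2A\mu(u).$$

Consequently,

$$\sum_iy_g(\ell_{C,i})=y_g(S_C+d_C)-y_g(d_C)\ge-2Aw_C.$$

If $\beta$ falsifies $C$, then every term on the left is at most zero, so every term lies in $[-2Aw_C,0]$. We conclude that

$$\beta\text{ satisfies }C\text{ whenever some literal }\ell\text{ of }C\text{ has }|y_g(\ell)|>2Aw_C.\tag{11}$$

*Clauses that are not live.* Such a clause is regular and has $|Y_C(\xi)|_C>2\rho$. By (9) and (10), $|Y_C(g)|_C>\rho$. By (3),

$$\|Y_C(g)\|>B\varepsilon_C\rho=12A\varepsilon_C\ge4Aw_C.$$

One of the three coordinates of $Y_C(g)$ therefore exceeds $2Aw_C$ in absolute value, and (11) applies.

*Live clauses.* When step 4 of ROUND stops, every live clause has $|y_g(f_C)|>\theta_C/2=2Aw_C$. So (11) applies again.

It remains to show that step 4 stops quickly. This is Bang's argument, and it does not depend on (E1)–(E3). With all sums taken over live clauses,

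$$y_{g(\sigma)}(f_C)=y_\xi(f_C)+\sum_{C'}\sigma_{C'}\theta_{C'}\tilde E[f_Cf_{C'}].$$

The matrix $(\tilde E[f_Cf_{C'}])$ is symmetric, has ones on its diagonal, and has entries in $[-1,1]$. Define

$$\Psi(\sigma)=\sum_C\sigma_C\theta_Cy_\xi(f_C)+\frac12\sum_{C,C'}\sigma_C\sigma_{C'}\theta_C\theta_{C'}\tilde E[f_Cf_{C'}].$$

Flipping $\sigma_C$ changes $\Psi$ by $2\theta_C\big(\theta_C-\sigma_Cy_{g(\sigma)}(f_C)\big)$. For a flip made in step 4, this is at least $\theta_C^2\ge(4A\tau)^2$.

The initial signs maximize the linear part of $\Psi$. So $\Psi$ can increase by at most $(\sum_C\theta_C)^2\le(12AD)^2$ in total. There are therefore at most $(3D/\tau)^2$ flips.

**Lemma 3.** *If $\eta\le\tau$, then ROUND runs in time $\mathrm{poly}(N)$ and returns a satisfying assignment with probability at least $1/2$.*

### The results

Let $\alpha$ be good for the input. If $\eta\le\tau$, the algorithm succeeds with probability at least $1/2$, by Lemma 3. Otherwise Lemma 1 gives $c(\alpha)\ge1$, and with probability at least $1/\Gamma$ the next round starts with $\alpha$ still good and $c(\alpha)$ smaller. Along such a run there are at most $c(\alpha)+1\le N+1$ rounds. Induction on $c(\alpha)$ gives success probability at least $\frac12\Gamma^{-c(\alpha)}$.

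**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Let $\phi$ be a CNF formula of length $N$, and let $2\le D\le N$. One iteration of DEL-LP$(\phi,D)$ takes time $\mathrm{poly}(N)$ and returns only satisfying assignments. If $\phi$ has a solution $\alpha$ with $D(\alpha)\le D$, the iteration returns a solution with probability at least*

$$\tfrac12\big(\kappa D^{14}\log^7N\big)^{-c(\alpha)}.$$

The algorithm need not be told $D$ or $c(\alpha)$. We cycle through $D=2,\dots,N$, running one iteration for each value, until a solution appears. Let $c=c(\alpha)$ and $D=\max\{2,D(\alpha)\}$. The expected number of cycles is at most $2(\kappa D^{14}\log^7N)^c$.

For $t>0$ we have $\ln N\le tN^{1/t}$. Taking $t=7c$ when $c\ge1$ gives $(\ln N)^{7c}\le(7c)^{7c}N$. Since $c\le D$, we obtain the main result.

**Theorem 2.** *There is a randomized algorithm that, given a satisfiable CNF formula of length $N$ with clauses of any width, finds a solution in expected time*

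$$\min_\alpha\ (D(\alpha)+2)^{O(c(\alpha))}\cdot\mathrm{poly}(N).$$

*The minimum is over all solutions $\alpha$. The constant in the exponent and the polynomial do not depend on the width.*

Given bounds on $c(\alpha)$ and $D(\alpha)$, stopping after twice the corresponding time gives a decision algorithm with one-sided error. For $k$-CNF formulas we have $D(\alpha)\le k\,c(\alpha)$, so the time is $(kc+2)^{O(c)}\mathrm{poly}(N)$. For $k\le4$, every minority clause of a solution is critical. Together with the Fact from Section 1, this determines the widths at which few critical clauses help.

**Theorem 3.** *If a 4-CNF formula of length $N$ has a solution with at most $c$ critical clauses, then a solution can be found in expected time $(c+2)^{O(c)}\mathrm{poly}(N)$. This is polynomial for $c=O(\log N/\log\log N)$. By [AGH17], the same problem for $k$-CNF formulas with $k\ge5$ is NP-hard already for $c=0$.*

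Theorem 2 also applies to colouring. A 2-colouring of a hypergraph is *proper* if no edge is monochromatic. Encode each edge by two clauses on its vertices, one all positive and one all negative. The solutions are exactly the proper 2-colourings. An edge that is split evenly gives no minority clause, and any other edge gives one. The case $c=0$ of the following is the setting of McDiarmid's recolouring algorithm [McD93].

**Corollary 4.** *Suppose a hypergraph of total size $N$, with edges of size at most $k$, has a proper 2-colouring that splits all but $c$ edges evenly. Then a proper 2-colouring can be found in expected time $(kc+2)^{O(c)}\mathrm{poly}(N)$.*

## 4 Concluding remarks

Theorem 2 is close to its natural limits in three respects.

First, the threshold of one half cannot be lowered. By the Fact, for each fixed fraction below $1/2$ it is NP-hard to find a solution, even if some assignment makes that fraction of the literals true in every clause.

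Second, for unbounded width the dependence on $D(\alpha)$ cannot be dropped unless W[1] has randomized fixed-parameter algorithms. Take an instance of Multicoloured Clique with classes $V_1,\dots,V_t$. Write a clause $\bigvee_{v\in V_i}x_v$ for each class, and a clause $\neg x_u\vee\neg x_v$ for each nonadjacent pair from different classes. The formula is satisfiable exactly when a multicoloured clique exists, and every solution has at most $t$ minority clauses.

Third, a solution has no more critical clauses than the formula has clauses. So a bound of $2^{O(c^{1-\epsilon})}\mathrm{poly}(N)$ in Theorem 3, for some $\epsilon>0$, would refute the randomized Satisfiability Hypothesis [MIT26].

We do not know whether the exponent $O(c\log c)$ for 4-CNF formulas can be reduced to $O(c)$, as DEL achieves for 3-CNF formulas. We also leave open the optimization version, in which $\alpha$ may falsify some of its minority clauses and the goal is to falsify no more clauses than $\alpha$ does. A fixed-parameter algorithm for that version would contain both Theorem 2 and the tractability of Almost 2-SAT.
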